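# Bounding the Error of Feature Selection by Counting Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that selects features and trains a classifier on the same sample needs a generalization bound that pays for both choices. Krupka, Navot and Tishby (2008) gave such a bound for Mufasa, a selection algorithm guided by meta-features. Their proof rests on Bartlett's margin theorem, and through it on symmetrization and on covering numbers of fat-shattering classes. Here we give a short proof from first principles. We form one weighted sum over the subsets of the training set, bound its mean by Sauer's lemma, and apply Markov's inequality. No cover of the class is constructed. The resulting bound is stronger than the original: it has one logarithmic factor fewer and uses the fat-shattering dimension at scale $\gamma/4$ instead of $\gamma/32$. We also recover their bound on the VC-dimension of joint selection and classification in a few lines.

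**Keywords:** feature selection, meta-features, margin bounds, fat-shattering dimension

## 1. Introduction

When the number of candidate features is very large, a set of features can look good on the training sample by chance. Krupka et al. (2008) limit this risk by describing each feature through a few properties, called *meta-features*, and searching over those. Their main generalization bound (Theorem 4 in their paper) concerns their search algorithm, *Mufasa*. It shows that the cost of selection is controlled by the number of search steps, however many features there are.

Counting the possible outputs of Mufasa is easy. The difficulty lies in the margin bound for a fixed set of features, which they quote from Bartlett (1998). A real valued classifier treats an example in one of three ways: it errs, it is correct with margin at least $\gamma$, or it falls in the gap between the two. The fat-shattering dimension does not control which examples fall in the gap, so Sauer's lemma does not count the behaviors of the class on a sample. The usual remedy is to approximate the class by a finite cover, and most of the work goes into bounding its size.

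In this paper we avoid the gap altogether. A classifier that overfits has a large margin on many training examples and errs on many fresh ones. Any list made of examples of these two kinds has no point in the gap. On such lists the behaviors are ordinary binary patterns, to which Sauer's lemma applies. Summing over the lists with suitable weights gives the theorem, with better constants than the original ones.

Section 2 fixes the setting. Section 3.1 proves the bound for Mufasa, and Section 3.2 proves the VC-dimension bound (their Theorem 8). Section 4 discusses the result. The only combinatorial fact we use is proved in Appendix A, so no outside theorem on learning is assumed.

### 1.1 Related Work

Bartlett (1998) proved his theorem by combining the double-sample method of Vapnik and Chervonenkis (1971) with the covering bound of Alon et al. (1997). The gap can also be treated as an undefined label, a view found in Bartlett and Long (1998) and developed into the theory of partial concept classes by Alon et al. (2021). The latter authors show how to complete all the partial labelings of a sample using quasi-polynomially many total labelings, and Aiyer et al. (2026) use this *disambiguation* to build covers. Inserting disambiguation into Bartlett's argument is the shortest route to the theorem that we know from earlier work. Table 1 compares both routes with ours. Alon et al. (2026) and Zou (2026) add chaining and obtain optimal rates for closely related problems, with longer proofs.

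| Route | Probabilistic steps | Combinatorial steps |
|---|---|---|
| Bartlett (1998) | symmetrization lemma, random swaps, Hoeffding's inequality, union bound over a cover | truncation, quantization, packing bound of Alon et al. (1997) |
| Through Alon et al. (2021) | the same | counting shattered sets, completing labelings by a halving procedure, counting its runs |
| This paper | one expectation, Markov's inequality | Sauer's lemma |

Table 1: Ingredients of the bound for a fixed set of features and a fixed margin

Several ingredients of our proof are borrowed. The case of zero training error corresponds to the $\varepsilon$-net theorem for partial concept classes of Bourneuf et al. (2025). In that same case, Hanneke and Kontorovich (2026) analyze the SVM by reading a power of the error as the probability of erring on several fresh examples, and then using exchangeability. We use both steps. Weighting the number of fresh examples by an exponential series is a form of the classical Poissonization device. Our contribution is to combine these with a weighted sum over all subsets of the training set, which handles arbitrary training error without a cover. We have not seen this argument elsewhere.

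The count of Mufasa's outputs is due to Krupka et al. (2008), who build on Blum and Langford (2003). The union bound over dyadic margins follows Bartlett (1998).

## 2. Framework and Notation

An *example* is a pair $(s,y)\in\mathcal S\times\{\pm1\}$. The training set $S=((s_i,y_i))_{i=1}^m$ consists of independent draws from a distribution $\mathcal D$. A *feature* is a real function on $\mathcal S$, so a list $F$ of $n$ features is a map $F:\mathcal S\to\mathbb R^n$. Given a class $\mathcal H_c$ of functions on $\mathbb R^n$, the learner predicts with the sign of $h_c\circ F$ for some $h_c\in\mathcal H_c$.

Each feature $f$ has a vector of meta-features $\mathbf u(f)\in\mathbb R^k$. The number of possible vectors, which may be infinite, is $|MF|$. Mufasa starts from a vector $\mathbf u_0$ chosen independently of $S$ and performs the following steps for $j=1,\dots,J$:

1. Draw a list $F_j$ of $n$ features from a distribution determined by $\mathbf u_{j-1}$.
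2. Score $F_j$ using $S$. If it is the best so far, store it and set $\mathbf u_{best}=\mathbf u_{j-1}$.
3. Draw $\mathbf u_j$ from a distribution determined by $\mathbf u_{best}$.

The output is the last list stored. The scoring rule is arbitrary. We put
$$g(J)=\min\{J\ln 2,\ \ln(J|MF|)\}.$$

We write $[r]=\{1,\dots,r\}$ and use $\log$ for the binary logarithm. As usual, all events under discussion are assumed measurable. Our bounds involve the quantity
$$L(d,m)=\inf_{0<t\le1}\Big(d\ln\frac1t+tm\Big)=\begin{cases}d\ln(em/d)&\text{if } d\le m,\\ m&\text{if } d\ge m,\end{cases}$$
where $L(0,m)=0$ and $L(\infty,m)=m$. It is nondecreasing in $d$. Appendix B lists the notation.

## 3. Theoretical Analysis

In this section we prove the two bounds. Section 3.1 treats real valued classifiers whose features are chosen by Mufasa. Section 3.2 treats binary classifiers whose features are chosen by a rule from a class of bounded VC-dimension.

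### 3.1 A Margin Bound for Mufasa

We begin with two counting lemmas. The first concerns the algorithm.

**Lemma 1** *Once the random numbers used by Mufasa are fixed, its output belongs to a collection of at most $e^{g(J)}$ lists that does not depend on $S$.*

**Proof** Give each random step its own seed and fix all the seeds. Then $\mathbf u_0$ is fixed, and $F_j=\phi_j(\mathbf u_{j-1})$ and $\mathbf u_j=\psi_j(\mathbf u_{best})$ for fixed maps $\phi_j,\psi_j$. The output is determined by the $J$ binary decisions of step 2, so it takes at most $2^J$ values. It also has the form $\phi_j(\mathbf u)$, so it takes at most $J|MF|$ values. ∎

The second is a standard weighted form of Sauer's lemma (Sauer, 1972; Shelah, 1972; Vapnik and Chervonenkis, 1971). A family $\mathcal A$ of sets *shatters* $T$ if every subset of $T$ equals $A\cap T$ for some $A\in\mathcal A$.

**Lemma 2** *If a family $\mathcal A$ of subsets of $[r]$ shatters no set of more than $d$ elements, then $|\mathcal A|\le t^{-d}(1+t)^r$ for all $0<t\le1$.*

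The short induction appears in Appendix A. We next define the quantities in the bound.

**Definition 3** *For $h:\mathcal S\to\mathbb R$ and $\gamma>0$, let*
$$er_{\mathcal D}(h)=\Pr_{(s,y)\sim\mathcal D}[\,yh(s)\le0\,],\qquad \hat{er}^{\gamma}_S(h)=\frac1m\big|\{i: y_ih(s_i)<\gamma\}\big|.$$
*A class $\mathcal H$ of real functions $\gamma$-shatters points $v_1,\dots,v_r$ if there are thresholds $\theta_1,\dots,\theta_r$ such that, for each $\sigma\in\{\pm1\}^r$, some $h\in\mathcal H$ satisfies $\sigma_i(h(v_i)-\theta_i)\ge\gamma$ for all $i$. Such points are necessarily distinct. The supremum of all such $r$ is $fat_{\mathcal H}(\gamma)$.*

The margin of an example is thus $yh(s)$, as in the theorem of Bartlett that Krupka et al. apply. Since the value zero counts as an error, our bounds hold under any convention for its sign.

In the following theorem, inequality (2) is the bound of Krupka et al. and inequality (1) is the stronger form that our proof gives.

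**Theorem 4** *Let $\mathcal H_c$ be a class of real functions on $\mathbb R^n$, let $\delta\in(0,1)$, and let $F$ be the output of Mufasa on $S$. With probability at least $1-\delta$, for all $h_c\in\mathcal H_c$ and all $\gamma\in(0,1]$, the function $h=h_c\circ F$ satisfies*
$$er_{\mathcal D}(h)\le\hat{er}^{\gamma}_S(h)+\sqrt{\frac2m\Big(L\big(fat_{\mathcal H_c}(\gamma/4),m\big)+\ln\frac{2}{\gamma\delta}+g(J)\Big)}.\tag{1}$$
*In particular, with $d=fat_{\mathcal H_c}(\gamma/32)$ and $d\le34m$,*
$$er_{\mathcal D}(h)\le\hat{er}^{\gamma}_S(h)+\sqrt{\frac2m\Big(d\ln\Big(\frac{34em}{d}\Big)\log(578m)+\ln\frac{8}{\gamma\delta}+g(J)\Big)}.\tag{2}$$

The original statement leaves the range of $d$ implicit. The range $d\le34m$ is the one in which the right side of (2) increases with $d$, and the bound is already vacuous at $d=m$. We show after the proof that (2) is false if $d$ is unrestricted. Inequality (1) needs no restriction.

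The substance of the proof is the following bound for a single class and a single margin, which takes the place of Bartlett's theorem.

**Theorem 5** *Let $\mathcal H$ be a class of real functions on $\mathcal S$, let $\gamma,\varepsilon>0$, and suppose that $fat_{\mathcal H}(\gamma/2)\le d$. Then*
$$\Pr\big[\exists h\in\mathcal H:\ er_{\mathcal D}(h)>\hat{er}^{\gamma}_S(h)+\varepsilon\big]\le e^{L(d,m)-m\varepsilon^2/2}.$$

**Proof** We may assume $\varepsilon\le1$ and $d<\infty$, since otherwise the claim is trivial.

*Patterns.* Given any $r$ examples $(s_i,y_i)$, call $A\subseteq[r]$ a *pattern* if some $h\in\mathcal H$ has
$$y_ih(s_i)\ge\gamma\ \text{ for all } i\in A,\qquad y_ih(s_i)\le0\ \text{ for all } i\in[r]\setminus A.$$
If the patterns shatter $T$, then $\mathcal H$ $(\gamma/2)$-shatters the points $(s_i)_{i\in T}$, with thresholds $y_i\gamma/2$. Hence $|T|\le d$, and Lemma 2 bounds the number of patterns.

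Let $\pi(a,b)$ be the probability that $[a]$ is a pattern of $a+b$ independent examples from $\mathcal D$. By symmetry, every $a$-element subset has this same probability. Taking the expected number of patterns of $r$ examples gives
$$\sum_{a+b=r}\binom ra\pi(a,b)\le t^{-d}(1+t)^r\qquad(0<t\le1).\tag{3}$$

*The weighted sum.* For $I\subseteq[m]$ and $b\ge0$, draw $b$ fresh examples from $\mathcal D$. Let $\rho_b(I)$ be the probability, given $S$, that some function in $\mathcal H$ has margin at least $\gamma$ on the training examples indexed by $I$ and errs on all $b$ fresh ones. Then $\mathbb E\rho_b(I)=\pi(|I|,b)$. Define
$$W=\sum_{I\subseteq[m]}\ \sum_{b\ge0}\varepsilon^{|I|}\,\frac{(\varepsilon m)^b}{b!}\,\rho_b(I).$$
All terms are nonnegative. Using $\binom ma\le m^a/a!$ and then (3),
$$\mathbb EW\le\sum_{a,b\ge0}\frac{(\varepsilon m)^{a+b}}{a!\,b!}\,\pi(a,b)=\sum_{r\ge0}\frac{(\varepsilon m)^r}{r!}\sum_{a+b=r}\binom ra\pi(a,b)\le t^{-d}e^{\varepsilon m(1+t)}.\tag{4}$$

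*Overfitting makes $W$ large.* Fix $S$ and suppose that $er_{\mathcal D}(h)>\hat{er}^{\gamma}_S(h)+\varepsilon$ for some $h\in\mathcal H$. Let $G=\{i\in[m]:y_ih(s_i)\ge\gamma\}$, so that $|G|+m\,er_{\mathcal D}(h)>m(1+\varepsilon)$. For every $I\subseteq G$, this $h$ alone shows that $\rho_b(I)\ge er_{\mathcal D}(h)^b$. Keeping only these terms of $W$,
$$W\ge(1+\varepsilon)^{|G|}\,e^{\varepsilon m\,er_{\mathcal D}(h)}.$$
Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ and $|G|\le m$,
$$\ln W\ge\varepsilon\big(|G|+m\,er_{\mathcal D}(h)\big)-\frac{m\varepsilon^2}2>\varepsilon m+\frac{m\varepsilon^2}{2}.$$

By (4) and Markov's inequality, this happens with probability at most $t^{-d}e^{\varepsilon tm-m\varepsilon^2/2}$. Bound $\varepsilon tm$ by $tm$ and take the infimum over $t$. ∎

**Proof (of Theorem 4)** Fix Mufasa's random numbers, which are independent of $S$. For $i\ge1$ set
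$$\gamma_i=2^{-i},\qquad d_i=fat_{\mathcal H_c}(\gamma_i/2),\qquad \varepsilon_i=\sqrt{\frac2m\Big(L(d_i,m)+\ln\frac{1}{\gamma_i\delta}+g(J)\Big)}.$$
For each list $F'$ in the collection of Lemma 1, the class $\{h_c\circ F':h_c\in\mathcal H_c\}$ has fat-shattering dimension at most $d_i$ at scale $\gamma_i/2$. By Theorem 5, the probability that one of its members has $er_{\mathcal D}>\hat{er}_S^{\gamma_i}+\varepsilon_i$ is at most $2^{-i}\delta e^{-g(J)}$. Summed over $F'$ and $i$, these probabilities total at most $\delta$.

Suppose that none of these events occurs. Given $\gamma\in(0,1]$, choose $i\ge1$ with $\gamma/2\le\gamma_i\le\gamma$. Then $\hat{er}_S^{\gamma_i}\le\hat{er}_S^{\gamma}$, $d_i\le fat_{\mathcal H_c}(\gamma/4)$ and $1/\gamma_i\le2/\gamma$. This proves (1).

Inequality (2) follows because $fat_{\mathcal H_c}(\gamma/4)\le d$ and $L(d,m)\le d\ln(34em/d)$. The last inequality is clear for $d\le m$, and for $m<d\le34m$ its right side is at least $d>m$. ∎

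To see that (2) needs some restriction on $d$, take $J=1$, a single available feature, and all $\pm1$ valued functions on $d=\lfloor34em\rfloor$ equally likely values of that feature. Let every label be $+1$. The function that is positive exactly on the sample has $\hat{er}^1_S=0$ and error above $0.98$. Yet $d\ln(34em/d)\le34em-d<1$, so the square root in (2) tends to zero as $m$ grows.

### 3.2 VC-dimension of the Joint Class

We now turn to the second bound of Krupka et al. There are $N$ features and a class $\mathcal H_s$ of maps $\mathbb R^k\to\{0,1\}$. A map $h_s$ selects the features $f$ with $h_s(\mathbf u(f))=1$. Let $\mathcal H_{fs}$ be the family of $n$-element selections obtained in this way, each listed in a fixed order, and let $\mathcal H_c$ be a class of binary classifiers on $\mathbb R^n$. The joint class $\mathcal H_{fs}\times\mathcal H_c$ consists of all $h_c\circ F$ with $F\in\mathcal H_{fs}$ and $h_c\in\mathcal H_c$.

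**Theorem 6** *Let $d_s$ and $d_c$ be the VC-dimensions of $\mathcal H_s$ and $\mathcal H_c$. Then*
$$\text{VC-dim}(\mathcal H_{fs}\times\mathcal H_c)\le3\big(d_c+L(d_s,N)\log e\big).$$
*In particular, if $d_s\le N$ and $d_c\ge8$, this dimension is at most*
$$\Big(d_c+d_s\log\frac{eN}{d_s}+1\Big)\log d_c.$$

**Proof** If $\mathcal H_{fs}$ shatters a set of features, their meta-feature vectors are distinct and are shattered by $\mathcal H_s$. So Lemma 2 and $1+t\le e^t$ give $|\mathcal H_{fs}|\le e^{L(d_s,N)}$.

Suppose that the joint class shatters $r$ instances. By Lemma 2 with $t=1/2$, each selection accounts for at most $2^{d_c}(3/2)^r$ of the $2^r$ labelings. Hence $(4/3)^r\le2^{d_c}e^{L(d_s,N)}$. The first claim follows because $(4/3)^3>2$, and the second because $\log d_c\ge3$. ∎

The original theorem assumes $d_c\ge11$, and it uses $d_s\le N$ implicitly through the estimate $(eN/d_s)^{d_s}$. Counting the labelings of a union of classes is a standard argument, and we claim no novelty for it. The weighted form of Sauer's lemma makes the inequality for $r$ linear after taking logarithms, which removes the calculation in the original appendix.

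## 4. Summary and Discussion

We proved the generalization bound for Mufasa, including the margin theorem on which it depends, from Sauer's lemma and Markov's inequality. The key step is to count only patterns that have no example inside the margin gap. Every classifier that overfits produces many such patterns, so no approximation of the class is needed.

The argument also improves the bound. The factor $\log(578m)$, which came from the covering estimate, disappears, and the scale improves from $\gamma/32$ to $\gamma/4$. We do not claim that the remaining logarithm is necessary. Theorem 5 makes no reference to feature selection and applies to any class of real valued classifiers.

## Appendix A. A Proof for Lemma 2

We use induction on $r$, for all $d$ at once. If $r=0$ or $d=0$, then $|\mathcal A|\le1$ and the claim holds. Otherwise put
$$\mathcal A'=\{A\setminus\{r\}:A\in\mathcal A\},\qquad\mathcal A''=\{A\subseteq[r-1]:A\in\mathcal A\text{ and }A\cup\{r\}\in\mathcal A\}.$$
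A set shattered by $\mathcal A'$ is shattered by $\mathcal A$, so it has at most $d$ elements. If $\mathcal A''$ shatters $T$, then $\mathcal A$ shatters $T\cup\{r\}$, so $|T|\le d-1$. Therefore
$$|\mathcal A|=|\mathcal A'|+|\mathcal A''|\le\big(t^{-d}+t^{-(d-1)}\big)(1+t)^{r-1}=t^{-d}(1+t)^r.\qquad∎$$

## Appendix B. Notation Table

| Notation | Meaning | Sections |
|---|---|---|
| $S$, $m$, $\mathcal D$ | training set, its size, distribution of examples | 2, 3.1 |
| $F$, $n$, $N$ | selected features, their number, number of candidates | 2, 3 |
| $J$, $g(J)$ | number of rounds of Mufasa, cost of selection | 2, 3.1 |
| $L(d,m)$ | $d\ln(em/d)$ for $d\le m$, and $m$ otherwise | 2, 3 |
| $er_{\mathcal D}$, $\hat{er}^\gamma_S$ | true error, training error at margin $\gamma$ | 3.1 |
| $\pi(a,b)$ | probability that $[a]$ is a pattern of $a+b$ examples | 3.1 |
| $\rho_b(I)$, $W$ | conditional pattern probabilities, their weighted sum | 3.1 |
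| $\mathcal H_c$, $\mathcal H_s$, $\mathcal H_{fs}$ | classifiers, selection rules, induced selections | 2, 3 |
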